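# The Sensor–Attacker Game for Remote State Estimation in Multi-Systems: Asymptotic Solution by a Shared Key

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each of $M$ unstable linear systems is monitored by a sensor that pays for its transmissions. In every slot an attacker jams at most $N$ channels, knowing the past but not the current transmissions. We solve this zero-sum average-cost game asymptotically. We assume that $N$ is at least a fixed fraction of $M$ and that the systems obey uniform bounds, including a stability margin under permanent jamming. One linear program yields the value and a policy for each side. The total error is $O(\sqrt{LM})$ for $L$ types of systems, and $O(M^{1-\beta})$ for some $\beta>0$ when all systems differ. The sensors need no communication with each other: each uses its own acknowledgments and a shared secret Markov chain. Three explicit families of systems complement this result. In the first, Whittle's relaxation overstates the damage of the attack by an arbitrarily large factor. In the second, fully informed sensors without a shared secret lose order $M$. In the third, sensors with a secret but no communication lose order $\sqrt M$, so our rate is sharp in $M$. We also solve the game under average energy budgets, with error $O(L^{1/3}M^{2/3})$.

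## 1 Introduction

*Motivations and backgrounds.* A jammer facing a large sensor network can disturb only part of it at a time. Ren, Wu, Dey and Shi [1] studied how such an attacker should choose $N$ out of $M$ channels when the sensors transmit in every slot. They obtained a threshold structure and proposed an index policy based on Whittle's relaxation [2]. They left open the game in which the sensors know of the attacker and have limited energy. This game determines what accuracy a network operator can guarantee.

It is natural to try Whittle's method again: charge a constant price per jam and solve $M$ single-system games. This gives the wrong answer. The attacker's limit applies in each slot, while the sensors can move energy from one slot to another. By transmitting together they can saturate the attacker. A good defense therefore makes the price of jamming fluctuate, and it may have to do so unpredictably.

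*Related works and contributions.* Games between one sensor and a jammer were studied in [3–5], and a one-shot game for a large network in [6]. Index policies for jamming many non-strategic sources appear in [1,7]. For restless bandits with one decision maker, the index policy can fail [8], but the relaxation is tight up to $O(\sqrt M)$ under mild conditions, even for fully heterogeneous finite arms [9,10].

The closest work on large zero-sum games is [11]. It treats finite horizons and bounded rewards, its agents observe the empirical state distributions, and its limiting upper and lower values may differ. In the exchangeable team games of [12], common randomness is asymptotically unnecessary. In static games, secret correlation is known to help a team [13,14].

We borrow several ideas. Multipliers that follow an exogenous signal are used in [15]. There the signal is part of the model, whereas ours is designed and does not enter the dynamics or the costs. Taking a vector of continuation values as the state comes from repeated games [16,17]. The treatment of energy budgets uses virtual queues [18].

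Under the uniform bounds of Assumption 1, the contributions are the following.

1. We replace Whittle's constant price by a price driven by a finite Markov chain, and we prove that this relaxation is asymptotically exact (Theorem 1). It gives a defense that needs no communication, and an attack that is nearly optimal against all centralized defenses. The costs are unbounded, and no indexability or attractor condition is imposed.
2. We extend the solution to individual average energy budgets (Theorem 2).
3. We show that a constant price can fail, that the secret can be worth order $M$, and that communication can be worth order $\sqrt M$ (Theorem 3).

Section 2 formulates the game and Section 3 states the results. Section 4 describes the examples and Section 5 concludes. The main proofs are in the appendices.

*Notation:* $\mathbb N=\{0,1,\dots\}$, $(x)_+=\max\{x,0\}$ and $x\wedge y=\min\{x,y\}$. The spectral radius of a matrix $A$ is $|A|$.

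## 2 Problem Formulation

### 2.1 Remote Estimation with Energy-Limited Sensors

We use the systems of [1]:
$$x^{(i)}_{k+1}=A_ix^{(i)}_k+\omega^{(i)}_k,\qquad y^{(i)}_k=C_ix^{(i)}_k+\upsilon^{(i)}_k,\qquad i=1,\dots,M.$$
The noises are independent, white and Gaussian, with covariances $Q_i\succeq0$ and $R_i\succ0$. We have $|A_i|>1$, with $(C_i,A_i)$ detectable and $(A_i,Q_i^{1/2})$ stabilizable. Each sensor runs a steady-state Kalman filter with error covariance $\hat P^{(i)}$ and may send its estimate to the fusion center. Transmission decisions do not depend on measured values.

The *age* $\tau^{(i)}_k$ is the number of consecutive slots without a delivery just before slot $k$, with $\tau_1^{(i)}=0$. At age $j$ the remote error covariance is $h_i^j(\hat P^{(i)})$, where $h_i(X)=A_iXA_i^\top+Q_i$. Dropping a constant, we measure the error by
$$f_i(j)=\operatorname{Tr}h_i^j(\hat P^{(i)})-\operatorname{Tr}\hat P^{(i)}.$$
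This function is nondecreasing because $h_i(\hat P^{(i)})\succeq\hat P^{(i)}$. The matrices enter the problem only through $f_i$.

### 2.2 Attack and Defense Models

In slot $k$ the sensors choose $u_k\in\{0,1\}^M$. Simultaneously the attacker chooses $\eta_k\in\{0,1\}^M$ with $\sum_i\eta^{(i)}_k\le N$. Deliveries then occur independently, with probabilities $u^{(i)}_k\epsilon_i(\eta_k^{(i)})$, where
$$\epsilon_i(a)=(1-a)\epsilon_i+a\underline\epsilon_i .$$
A delivery resets the age to $0$; otherwise the age grows by one. We write $q_i=1-\underline\epsilon_i$. A transmission costs $c_i\ge0$. All actions and outcomes of past slots form the *public history*.

**Assumption 1.** There is $\kappa\in(0,1)$ such that $N\ge\kappa M$ and, for all $i$ and $j$,
$$\underline\epsilon_i\ge\kappa,\quad \epsilon_i-\underline\epsilon_i\ge\kappa,\quad c_i\le\frac1\kappa,\quad f_i(j)\ge\kappa j-\frac1\kappa,\quad q_i^jf_i(j)\le\frac{(1-\kappa)^j}{\kappa}.$$

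The displayed bounds are a uniform version of the conditions $0<\underline\epsilon_i<\epsilon_i\le1$ and $q_i|A_i|^2<1$ of [1]. Any finite list of systems that meets those conditions satisfies them for some $\kappa$. Indeed, the lower bound on $f_i$ follows from stabilizability, and the upper bound from Gelfand's formula. From now on, $C$ denotes constants that depend only on $\kappa$.

An *attack* $\pi$ chooses $\eta_k$ from the public history and private randomness. A *defense* $\theta$ chooses $u_k$ from the public history and a *key*, which is an infinite random sequence hidden from the attacker. Two subclasses matter.

- A defense is *keyed and local* if each sensor uses only the key and its own past transmissions and deliveries.
- A defense is *independent* if the coordinates of $u_k$ are conditionally independent given the public history. This covers fully informed sensors that have a common clock but only private coins.

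Let $\overline J(\theta,\pi)$ and $\underline J(\theta,\pi)$ be the upper and lower limits, as $T\to\infty$, of
$$\frac1T\,\mathbf E\sum_{k=1}^T\sum_{i=1}^M\big[f_i(\tau_k^{(i)})+c_iu_k^{(i)}\big].$$
Put $V=\inf_\theta\sup_\pi\overline J$ and $\underline V=\sup_\pi\inf_\theta\underline J$. Define $V_{\rm key}$ and $V_{\rm ind}$ like $V$, with the infimum restricted to the two subclasses. Then $\underline V\le V\le V_{\rm key}\wedge V_{\rm ind}$.

**Problem 1.** Determine $V$ and $\underline V$ up to $o(M)$, and find policies that guarantee them to this accuracy.

## 3 Main Results

### 3.1 Linear Programming Formulation

We first reduce the ages to a finite set. Since $\kappa\le q_i\le1-\kappa$,
$$W_i(j)\triangleq\sum_{n\ge0}q_i^n\,[f_i(j+n)+c_i]\le2\kappa^{-j-2}.$$
We can therefore fix integers $K_0<K_1<K$, depending only on $\kappa$, such that any systems $i,i'$ obeying Assumption 1 satisfy
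$$\kappa f_i(K_0)\ge c_i,\qquad q_i^{K_1-K_0}\le\kappa/2,\qquad \kappa f_i(K)>W_{i'}(K_1).\tag{1}$$
Let $\tilde f_i(j)=f_i(j)$ for $j<K$, and let $\tilde f_i(K)=\underline\epsilon_i\sum_{n\ge0}q_i^nf_i(K+n)\ge f_i(K)$. With $j^+=(j+1)\wedge K$,
$$W_i(j)=\tilde f_i(j)+c_i+q_iW_i(j^+),\qquad 0\le j\le K.\tag{2}$$

Fix $\delta\in(0,1]$. A *$\delta$-classification* assigns each system $i$ to a class $l(i)\in\{1,\dots,L\}$. Class $l$ has $M_l\ge0$ members and a representative system that obeys Assumption 1. The numbers $\epsilon,\underline\epsilon,c,\tilde f(1),\dots,\tilde f(K)$ of each member must be within $\delta$ of those of the representative. A subscript $l$ refers to the representative.

Let $\mathcal Z$ be the finite set of arrays $z=(z_l(j))_{l\le L,\,0\le j\le K}$ such that, for each $l$,
$$z_l(0)=0,\qquad z_l\le W_l,\qquad z_l-\tilde f_l\ \text{ is nondecreasing with values in }\delta\mathbb N.$$
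It contains $\tilde f$. Each array is a possible table of relative values of the ages.

Consider the following linear program in the variables $x,y,G,\Lambda$:
$$\varrho=\min\ \sum_{z\in\mathcal Z}\Big[\sum_lM_lG_l(z)+N\Lambda(z)\Big]\tag{3}$$
subject to, for all $z,l,j$ and $a\in\{0,1\}$,
$$G_l(z)+a\Lambda(z)\ge\sum_{z'}\Big\{x(z,z')\big[\tilde f_l(j)+z'_l(j^+)-z_l(j)\big]+y_{l,j}(z,z')\big[c_l-\epsilon_l(a)z'_l(j^+)\big]\Big\},\tag{4}$$
$$\sum_{z,z'}x(z,z')=1,\qquad \Lambda\ge0,\qquad 0\le y_{l,j}\le x,\qquad y_{l,K}=x,\tag{5}$$
$$\nu(z)\triangleq\sum_{z'}x(z,z')=\sum_{z'}x(z',z).\tag{6}$$

The program is feasible. Constraint (4) with $j=a=0$ gives $G\ge0$, so the minimum is attained. The right side of (4) is at most $C\nu(z)$, so we may impose $G_l,\Lambda\le C\nu$ without changing $\varrho$.

By linear programming duality, there are multipliers $H:\mathcal Z\to\mathbb R$ for (6) such that every point satisfying (4) and (5) obeys
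$$\sum_{z}\Big[\sum_lM_lG_l(z)+N\Lambda(z)\Big]+\sum_{z,z'}x(z,z')\,[H(z')-H(z)]\ge\varrho.\tag{7}$$

If $x$ is concentrated on one pair $(z,z)$, then (4) is the Bellman inequality of a single-system game with a constant jamming price. In general, $x$ describes a Markov chain of value tables, and the price $\Lambda(z)/\nu(z)$ moves with the chain.

### 3.2 Asymptotically Optimal Policies

**The defense $\theta^*$.** Take an optimal solution of (3). The key generates a stationary Markov chain $(Z_k)$ on $\mathcal Z$ with $\Pr(Z_k=z,Z_{k+1}=z')=x(z,z')$. In slot $k$, a sensor of class $l$ with $\tau_k^{(i)}\wedge K=j$ transmits with probability
$$y_{l,j}(Z_k,Z_{k+1})\,/\,x(Z_k,Z_{k+1}).$$
The chain does not react to anything that happens in the network.

**The attack $\pi^*$.** Let $\mathcal U(j)=[0,1]$ for $j<K$ and $\mathcal U(K)=\{1\}$. Let $\mathcal A=\{a\in[0,1]^M:\sum_ia_i\le N\}$. For $s\in\{0,\dots,K\}^M$ define
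$$\phi_l(j,u,a,z)=\tilde f_l(j)+c_lu+\big(1-u\epsilon_l(a)\big)z_l(j^+),$$
$$\Psi(s,a)=\min_{z\in\mathcal Z}\Big\{H(z)+\sum_i\min_{u\in\mathcal U(s_i)}\phi_{l(i)}(s_i,u,a_i,z)\Big\}.$$
The attacker keeps *virtual ages* $\sigma_k^{(i)}$, initially zero. In slot $k$ it does the following.

1. It sets $s_i=\sigma_k^{(i)}\wedge K$ and groups the systems by the pair $(l(i),s_i)$.
2. It takes a maximizer $a\in\mathcal A$ of $\Psi(s,\cdot)$ that is constant on each group. One exists by concavity and symmetry.
3. In a group of size $n$ with common value $a_i$, it jams a uniformly random subset of size $\lfloor na_i\rfloor$.
4. After the slot it updates the virtual ages like true ages, with one exception. If $\sigma_k^{(i)}\ge K_0$ and sensor $i$ was silent, it simulates a transmission that succeeds with probability $\epsilon_i(\eta_k^{(i)})$.

**Theorem 1.** *Under Assumption 1, for every $\delta$-classification with $L$ classes,*
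$$\sup_\pi\overline J(\theta^*,\pi)\le\varrho+C\delta M,\qquad \inf_\theta\underline J(\theta,\pi^*)\ge\varrho-C\big(\sqrt{LM}+\delta M\big).$$
*The defense $\theta^*$ is keyed and local, and the infimum is over all defenses.*

Two systems have the same *type* if they have the same $f,\epsilon,\underline\epsilon$ and $c$.

**Corollary 1.** *Let Assumption 1 hold.*

1. *With $L$ types, $V_{\rm key}-\underline V\le C\sqrt{LM}$.*
2. *With any number of types, $V_{\rm key}-\underline V\le CM^{1-1/(K+5)}$.*
3. *Fix finitely many types, and let $M\to\infty$ so that $N/M$ and all $M_l/M$ converge. Then $\underline V/M$, $V/M$ and $V_{\rm key}/M$ have a common limit. Program (3), with the limiting fractions in place of $M_l$ and $N$, gives this limit within $C\delta$.*

*Proof.* For part 1, use the types as classes and take $\delta=M^{-1/2}$. For part 2, the $K+3$ numbers describing a system lie in a box that depends only on $\kappa$. Hence $L\le C\delta^{-(K+3)}$ classes suffice, and we take $\delta=M^{-1/(K+5)}$. For part 3, fix $\delta$. Then $\varrho/M$ is continuous in the fractions, since the feasible set can be taken compact and does not depend on them. Let $M\to\infty$ and then $\delta\to0$. ∎

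**Remark 1.** We have $|\mathcal Z|\le(C/\delta)^{LK}$. For given $L$ and $\delta$, the size of (3) does not depend on $M$. It is exponential in $LK$, however, and our constants are large.

### 3.3 Energy Budgets

Now set $c_i=0$ and give sensor $i$ a budget $r_i\in[\kappa,1]$, which becomes part of its type. A defense is *feasible* if, against every attack,
$$\limsup_{T\to\infty}\frac1T\,\mathbf E\sum_{k\le T}u_k^{(i)}\le r_i\qquad\text{for all }i.$$
The attacker can now try to exhaust selected sensors. Communication remains asymptotically unnecessary.

**Theorem 2.** *Let Assumption 1 hold, with $L$ types and budgets $r_i\in[\kappa,1]$. There are a feasible keyed and local defense $\theta^\circ$ and an attack $\pi^\circ$ such that*
$$\sup_\pi\overline J(\theta^\circ,\pi)-\inf_{\theta\text{ feasible}}\underline J(\theta,\pi^\circ)\le C\min\{L^{1/3}M^{2/3},\,M^{1-\beta}\},$$
*where $\beta>0$ depends only on $\kappa$.*

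Both policies are constructed in Appendix B.

### 3.4 Structural Results

We return to priced transmissions and ask which features of the solution are necessary. Let $V_0$ be the optimal cost without an attacker, so that $V-V_0$ is the damage caused by the attack. Let $V^{(i)}(\lambda)$ be the upper value of the game on system $i$ alone, when the attacker may always jam but pays $\lambda$ per jam. Whittle's relaxation is
$$\varrho_{\rm W}=\inf_{\lambda\ge0}\Big[N\lambda+\sum_iV^{(i)}(\lambda)\Big].$$

**Theorem 3.** *Each statement below holds for some family of scalar systems indexed by $N$. In each family, $M/N$ is fixed and Assumption 1 holds with a fixed $\kappa$.*

1. *For any given integer $d\ge4$, with one type: $\varrho_{\rm W}-V_0\ge N$, while $V-V_0\le4N/d$.*
2. *With two types: $V_{\rm ind}-V_{\rm key}\ge\alpha M$ for some $\alpha>0$ and all large $M$.*
3. *With two types: $V_{\rm key}-V\ge\alpha\sqrt M$ for some $\alpha>0$ and all large $M$.*

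Thus a key can replace knowledge of the network state, but that knowledge cannot in general replace a key. By part 3, the order $\sqrt M$ in Corollary 1 cannot be improved by any keyed and local defense.

## 4 Examples

We now give the three families of Theorem 3. The stated bounds are proved in Appendix C.

A scalar system with $A^2=\rho$ has $f(j)=b(\rho^j-1)$, and scaling both noise variances produces any $b>0$. We call a system *basic* if $\rho=2$, $\epsilon=1$ and $\underline\epsilon=1-q$.

**Example 1 (saturation).** Take $M=dN$ basic systems with
$$b=1,\qquad c=(d-2)2^{d-1}+d+1,\qquad q=1/c.$$
Without an attacker, it is optimal to transmit every $d$ slots. The relaxation lets the attacker jam as many packets as this schedule sends. If the sensors transmit together, it reaches only a fraction $1/d$ of them.

**Example 2 (a shared coin).** Let $q=1/200$. Take $2N$ basic systems of type A, with $b=1$ and $c=1+3q/4$. Take $N$ basic systems of type B, with $b=1/2$ and $c=0$. With $g=\sum_ic_i$,
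$$V_{\rm key}\le g+0.9\,qN,\qquad V_{\rm ind}\ge g+q(N-\sqrt N).$$
The A sensors want to act together, to saturate the attacker. They also want to act unpredictably, so that it cannot choose well between A and B. Private coins cannot achieve both.

**Example 3 (spare jamming capacity).** Let $q=10^{-3}$ and $p=10^{-5}$. Take $N$ basic systems of type A, with $b=c=1$. Take $M_{\rm B}=N(1-p)/p$ systems of type B, with
$$b=10^{-5},\qquad \rho=1/(4p),\qquad c=0,\qquad \epsilon=1-p,\qquad \underline\epsilon=1-2p.$$
There are numbers $g$ and $m=\Theta(\sqrt N)$ such that, for large $N$,
$$V\le g+0.96\,qm,\qquad V_{\rm key}\ge g+0.99\,qm.$$
The attacker's best targets are the B systems of positive age, and their number fluctuates around $N$. Informed A sensors can pause when the attacker has unusually much spare capacity.

## 5 Conclusion

Under Assumption 1, the sensor–attacker game suggested in [1] is solved asymptotically by a relaxation in which the jamming price follows a Markov chain. For a fixed number of types, a shared key brings non-communicating sensors within $O(\sqrt M)$ of the centralized optimum. This rate is sharp, and the key cannot in general be removed. We have not determined the best rates for fully heterogeneous systems or for energy budgets. The regime $N=o(M)$ is also not covered.

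## Appendix A: Proof of Theorem 1

Ages above $K$ are handled by the nondecreasing function $B_i(j)=(W_i(j)-W_i(K))_+$. For every $j\in\mathbb N$ and every non-delivery probability $\chi$,
$$f_i(j)+\chi B_i(j+1)-B_i(j)=\tilde f_i(j\wedge K)+(\chi-q_i)B_i(j+1).\tag{8}$$
For $j<K$, all the $B_i$ terms vanish. For $j\ge K$, use $W_i(j)=f_i(j)+c_i+q_iW_i(j+1)$ and (2) at $K$.

### A.1 The defense

On the support of $\nu$, put $g_l=G_l/\nu$ and $\lambda=\Lambda/\nu$. For a sensor $i$ of class $l$, let
$$Y^{(i)}_k=(Z_k)_l(\tau^{(i)}_k\wedge K)+B_i(\tau^{(i)}_k)\ge0.$$
Condition on the public history, on $Z_1,\dots,Z_k$ and on $\eta_k$. Then $Z_{k+1}$ still has law $x(Z_k,\cdot)/\nu(Z_k)$.

At ages $j\ge K$ the sensor transmits, so the last term of (8) is never positive. Replacing the representative's data by those of system $i$ changes (4), divided by $\nu(Z_k)$, by at most $C\delta$. Hence
$$\mathbf E\big[f_i(\tau_k^{(i)})+c_iu_k^{(i)}+Y^{(i)}_{k+1}-Y^{(i)}_k\,\big|\,\cdot\,\big]\le g_l(Z_k)+\lambda(Z_k)\eta_k^{(i)}+C\delta.\tag{9}$$
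Sum over $i$ and $k$. Since $\sum_i\eta_k^{(i)}\le N$, $Z_k$ has law $\nu$, and $Y_1^{(i)}=0$, the first inequality of Theorem 1 follows. Note that (9) holds for the defense built from any feasible point of (3).

### A.2 Two lemmas

Define
$$\Phi(s)=\min_{z\in\mathcal Z}\Big\{H(z)+\sum_iz_{l(i)}(s_i)\Big\}.$$

**Lemma 1.** *For every $s$, $\ \max_{a\in\mathcal A}\Psi(s,a)\ge\varrho+\Phi(s)-\delta M$.*

*Proof.* Write the minimum over $z$ in $\Psi$ as a minimum over probability vectors $\mu$ on $\mathcal Z$. The resulting function is linear in $\mu$ and concave in $a$. By the minimax theorem, some $\mu$ satisfies
$$\max_{\mathcal A}\Psi(s,\cdot)=\mu H+\max_{a\in\mathcal A}\sum_i\sum_{z'}\mu(z')\min_{u\in\mathcal U(s_i)}\phi_{l(i)}(s_i,u,a_i,z'),$$
where $\mu H=\sum_{z'}\mu(z')H(z')$. Lagrange duality for the constraint $\sum_ia_i\le N$ then gives $\lambda\ge0$ with
$$\max_{\mathcal A}\Psi(s,\cdot)=\mu H+N\lambda+\sum_iT_{l(i)}(s_i).\tag{10}$$
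Here, for every $l$ and every $0\le j\le K$,
$$\begin{aligned}T_l(j)&=\max_{a\in[0,1]}\Big[\sum_{z'}\mu(z')\min_{u\in\mathcal U(j)}\phi_l(j,u,a,z')-\lambda a\Big]\\&=\min_{p:\mathcal Z\to\mathcal U(j)}\ \max_{a\in[0,1]}\Big[\sum_{z'}\mu(z')\phi_l(j,p(z'),a,z')-\lambda a\Big].\end{aligned}$$
The second equality is the minimax theorem for a bi-affine function. Let $p_{l,j}$ attain the minimum.

Taking $a=0$ shows that $T_l(0)\ge0$. Taking $p\equiv1$ and using (2) shows that $T_l\le W_l$. Moreover, $T_l-\tilde f_l$ is nondecreasing, because every $z'_l$ is nondecreasing and $\mathcal U(j)$ shrinks as $j$ grows. Therefore
$$z_l(j)=\tilde f_l(j)+\delta\Big\lfloor\frac{T_l(j)-\tilde f_l(j)-T_l(0)}{\delta}\Big\rfloor$$
defines an element $z$ of $\mathcal Z$, and
$$T_l(0)+z_l(j)\le T_l(j)\le T_l(0)+z_l(j)+\delta.\tag{11}$$

For this $z$, set
$$x(z,\cdot)=\mu,\qquad y_{l,j}(z,\cdot)=\mu\,p_{l,j},\qquad \Lambda(z)=\lambda,\qquad G_l(z)=T_l(0)+\delta.$$
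Set all variables with a different first argument to zero. This point satisfies (5), and it satisfies (4) by the right inequality in (11). So (7) gives
$$\sum_lM_lT_l(0)+\delta M+N\lambda+\mu H\ge\varrho+H(z).$$
With (10) and the left inequality in (11), we obtain
$$\max_{\mathcal A}\Psi(s,\cdot)\ge\varrho+H(z)+\sum_iz_{l(i)}(s_i)-\delta M\ge\varrho+\Phi(s)-\delta M.\qquad∎$$

**Lemma 2.** *Suppose that at most $N$ coordinates of $s$ are at least $K_1$. Then every maximizer of $\Psi(s,\cdot)$ has $a_i=1$ whenever $s_i=K$.*

*Proof.* Suppose $s_i=K$ and $a_i<1$. Then either the constraint $\sum a_{i'}\le N$ is slack, or $a_{i'}>0$ for some $i'$ with $s_{i'}<K_1$. Raise $a_i$ by a small $t>0$. In the second case, also lower $a_{i'}$ by $t$.

For every $z$, term $i$ of $\Psi$ rises by at least $t\kappa f_{l(i)}(K)$, and term $i'$ falls by at most $tW_{l(i')}(K_1)$. By (1), $\Psi$ strictly increases, which is a contradiction. ∎

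### A.3 The attack

Fix any defense. Let $v_k^{(i)}=1$ if $u_k^{(i)}=1$ or $\sigma_k^{(i)}\ge K_0$, and let $v_k^{(i)}=0$ otherwise. Generate the real and simulated outcomes from independent uniform variables $U_k^{(i)}$: a transmission succeeds when $U_k^{(i)}\le\epsilon_i(\eta_k^{(i)})$.

*Step 1: the virtual cost is a lower bound.* Every real delivery is also a virtual one, so $\sigma_k^{(i)}\le\tau_k^{(i)}$. Suppose $v_k^{(i)}>u_k^{(i)}$. Then the true age exceeds $K_0$ in the next slot, while the virtual age resets with probability at least $\kappa$. By (1),
$$\mathbf E\big[f_i(\tau^{(i)}_{k+1})-f_i(\sigma^{(i)}_{k+1})\big]\ge c_i\,\mathbf E\big[v_k^{(i)}-u_k^{(i)}\big].$$
It therefore suffices to bound from below the average of $\mathbf E\sum_i[f_i(\sigma_k^{(i)})+c_iv_k^{(i)}]$.

*Step 2: truncation.* Extend $U_k^{(i)}$ to all integers $k$. Let $\zeta_k^{(i)}$ be the number of consecutive slots just before $k$ with $U^{(i)}>\underline\epsilon_i$. These variables are independent over $i$, and
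$$\Pr(\zeta_k^{(i)}\ge n)=q_i^n,\qquad \sigma_k^{(i)}\le K_0+\zeta_k^{(i)}.$$
By Assumption 1,
$$\mathbf E\,B_i(K_0+1+\zeta_k^{(i)})\le\sum_{n\ge0}(n+1)q_i^nf_i(K_0+1+n)\le C.\tag{12}$$

Let $\mathcal E_k$ be the event that more than $N$ virtual ages are at least $K_1$. Outside $\mathcal E_k$, Lemma 2 shows that every system of virtual age at least $K$ is jammed. It also transmits virtually, so the last term of (8) vanishes for all systems.

On $\mathcal E_k$, that term is at least $-B_i(K_0+1+\zeta_k^{(i)})$. In addition, at least $N$ indices $i'\ne i$ have $\zeta_k^{(i')}\ge K_1-K_0$. The number of such indices is independent of $\zeta_k^{(i)}$, and by (1) its mean and variance are at most $N/2$. By Chebyshev's inequality, it reaches $N$ with probability at most $2/N$.

The expected sum over $i$ of the last terms of (8) is thus at least $-CM/N$, which is bounded below by a constant. The terms $B_i$ on the left of (8) telescope in expectation, and they are bounded by (12). Hence replacing $f_i(\sigma_k^{(i)})$ by $\tilde f_i(\sigma_k^{(i)}\wedge K)$ raises the average total cost by at most $C$.

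*Step 3: drift.* Condition on the key, on all past randomness and on $u_k$. This fixes $v=v_k$, the truncated virtual state $s$ and the maximizer $a$. The subsets jammed in slot $k$ remain uniformly random.

Let $X_{l,j}$ be the number of systems in group $(l,j)$ with no virtual delivery, and let $n_{l,j}$ be the size of the group. Since $z_l(0)=0$, the next truncated state $s'$ satisfies
$$\Phi(s')=\min_z\Big\{H(z)+\sum_{l,j}z_l(j^+)X_{l,j}\Big\}.\tag{13}$$
Within a group, the jamming indicators are pairwise nonpositively correlated. So are the non-delivery indicators, because given $\eta_k$ they are independent with means that are nondecreasing affine functions of $\eta_k^{(i)}$. Consequently
$$\operatorname{Var}X_{l,j}\le n_{l,j},\qquad \Big|\mathbf EX_{l,j}-\sum_{i\in\text{group }(l,j)}\big(1-v_i\epsilon_l(a_i)\big)\Big|\le1+\delta n_{l,j}.$$

All entries of $z$ lie in $[0,C]$. The number of nonempty groups is at most $\sum_{l,j}\sqrt{n_{l,j}}\le\sqrt{L(K+1)M}$. Replace each $X_{l,j}$ in (13) by the sum displayed above. Since $v_i\in\mathcal U(s_i)$, this gives
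$$\sum_i\big[\tilde f_i(s_i)+c_iv_i\big]+\mathbf E\,\Phi(s')\ge\Psi(s,a)-C\big(\sqrt{LM}+\delta M\big).$$
By Lemma 1, the right side is at least $\varrho+\Phi(s)-C(\sqrt{LM}+\delta M)$. The function $\Phi$ is bounded, so it telescopes away in the time average. Together with Steps 1 and 2, this proves the second inequality of Theorem 1. ∎

## Appendix B: Proof of Theorem 2

We let the attacker assign energy prices to the sensors. One chain will serve for all assignments, and each sensor will track its own price.

*Step 1: a safe rule.* Let $D=\lceil2/\kappa^2\rceil$, and divide time into blocks of $n=\lceil4/(\kappa^2\delta)\rceil$ slots. The *safe rule* transmits exactly at ages $j\ge D$.

Under this rule a block contains at most $n/D+1$ deliveries, and each attempt succeeds with probability at least $\kappa$. The expected fraction of slots used is therefore at most $3\kappa/4\le r_i-\kappa/4$.

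With $W_i$ taken at $c_i=0$, the rule also satisfies
$$f_i(j)+\mathbf E\,W_i(\text{next age})-W_i(j)\le W_i(D)\le C_0\triangleq2\kappa^{-D-2}.\tag{14}$$
For $j<D$ this follows from $f_i\le W_i$. For $j\ge D$ it follows from the recursion for $W_i$.

*Step 2: a saddle point.* Put $\bar c=4C_0/\kappa$ and $\mathcal C=\delta\mathbb N\cap[0,\bar c]$. We apply Section 3.1 with $1/\bar c$ in place of $\kappa$, so that all prices in $\mathcal C$ are allowed. Take a $\delta$-classification with $L$ classes that also matches the budgets within $\delta$. Form program (3) for the classes $(l,c)$, $c\in\mathcal C$, where $(l,c)$ is representative $l$ with price $c$. There are at most $CL/\delta$ such classes.

The vectors $\bar g_{l,c}=\sum_zG_{l,c}(z)$ and $\bar\lambda=\sum_z\Lambda(z)$ of feasible points with $G,\Lambda\le C\nu$ form a compact convex set. This set does not depend on the class sizes. Take a saddle point of
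$$\sum_{l,c}m_{l,c}\,(\bar g_{l,c}-c\,r_l)+N\bar\lambda,$$
minimized over this set and maximized over $m\ge0$ with $\sum_cm_{l,c}=M_l$. Its value is
$$\varrho^\circ=\sum_lM_lt_l+N\bar\lambda,\qquad t_l=\max_{c\in\mathcal C}(\bar g_{l,c}-c\,r_l)\ge\bar g_{l,0}\ge0.$$

*Step 3: the attack.* Round each $m_{l,c}$ up or down, preserving the totals $M_l$. The total change is at most $\min\{CL/\delta,2M\}\le C\sqrt{LM/\delta}$. Assign prices $c_i$ according to the rounded numbers. By the saddle-point property, the priced game has
$$\varrho\ge\varrho^\circ+\sum_ic_ir_i-C\big(\sqrt{LM/\delta}+\delta M\big).$$
Let $\pi^\circ$ be the attack of Theorem 1 for this game. A feasible defense has average energy cost at most $\sum_ic_ir_i$. Its estimation error against $\pi^\circ$ is therefore at least $\varrho^\circ-C(\sqrt{LM/\delta}+\delta M)$.

*Step 4: the defense.* In each block, the key supplies a fresh stationary run of $n+1$ states of the saddle point's chain. Sensor $i$ keeps a debt
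$$E_1=0,\qquad E_{b+1}=(E_b+e_b-r_i)_+,$$
where $e_b$ is the fraction of the slots of block $b$ in which it transmits. If $\delta E_b\le\bar c$, it follows the rule of class $(l(i),\delta\lfloor E_b\rfloor)$ during block $b$. Otherwise it follows the safe rule.

Let $F_b$ and $P_b$ be the block averages of $f_i(\tau_k^{(i)})$ and $\lambda(Z_k)\eta_k^{(i)}$. Let $\Delta_b$ be the change of $B_i(\tau^{(i)})$ over the block; note that $B_i$ does not depend on the price. Conditionally on the past,
$$\mathbf E\big[F_b+\delta E_b(e_b-r_i)+\Delta_b/n-P_b\big]\le t_{l(i)}+C\delta.\tag{15}$$
In the first mode, this follows by summing (9) over the block, because the price is chosen independently of the block's run. In the safe mode, use (14) and $0\le W_i-B_i\le C$. The left side is then at most $C_0+C\delta-\bar c\kappa/4=C\delta$.

The debt satisfies
$$E_{b+1}^2-E_b^2\le2E_b(e_b-r_i)+1.\tag{16}$$
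Hence the average of $\delta E_b(e_b-r_i)$ over the first blocks is always at least $-\delta/2$. Also, the expected sum of $P_b$ over all sensors is at most $N\bar\lambda$. Summing (15) over blocks and sensors gives $\overline J\le\varrho^\circ+C\delta M$.

In the safe mode, $\mathbf E[e_b]<r_i$. So (16) gives $\mathbf E[E_{b+1}^2]\le b(2\bar c/\delta+1)$. Since $\sum_{b'\le b}(e_{b'}-r_i)\le E_{b+1}$, the defense is feasible.

*Step 5: the rates.* The gap is at most $C(\sqrt{LM/\delta}+\delta M)$. Using the types as classes, take $\delta=(L/M)^{1/3}$. Alternatively, use at most $C\delta^{-(K+3)}$ classes and take $\delta=M^{-1/(K+6)}$. ∎

## Appendix C: Proof of Theorem 3

Fix a number $g$ and a function $h\ge0$ of the ages that is bounded by a multiple of $1+\sum_if_i$. Define the *excess* of slot $k$ as
$$\text{(cost of slot }k)+\mathbf E[h(\tau_{k+1})\mid\tau_k,u_k,\eta_k]-h(\tau_k)-g.$$
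Then $\overline J-g$ lies between the lower and upper limits of the average expected excess. The upper bound uses $h\ge0$. For the lower bound, note that if $\overline J<\infty$, then $\mathbf Eh(\tau_T)$ is bounded along a subsequence.

For a basic system of age $j$, with $h=f$ and $g=c$, the excess is
$$(1-u)\big(f(j+1)-c\big)+q\,u\,\eta\,f(j+1).\tag{17}$$

Call a basic system *hit* if it transmitted and lost a packet in the previous slot. A run of consecutive losses must begin with a jam, and a given jam begins a run of length at least $n$ with probability at most $q^n$. Suppose that runs begin at age at most $1$ and that $q\le1/18$. Then the sum of $2^{j+1}$ over the slots in which the system is hit has expectation at most
$$\sum_{n\ge1}q^n2^{n+2}\le9q\quad\text{per jam}.\tag{18}$$

### C.1 Example 1

For one system, let $g=2^{d-1}$ and
$$h(j)=\sum_{n<j}(g-f(n))\quad(j\le d-1),\qquad h(j)=c+f(j)-g\quad(j\ge d-1).$$
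Both formulas give $h(d-1)=c-1$. The function $h$ is increasing, and $h(d)\ge c+1$. Since $qc=1$, the excess is
$$\begin{aligned}u\,(c-h(j+1))+qu\eta\,h(j+1)&\ge u&&(j<d-1),\\(1-u)(h(j+1)-c)+qu\eta\,h(j+1)&\ge\eta&&(j\ge d-1).\end{aligned}$$
It vanishes for the unattacked schedule of period $d$. Hence $V_0=Mg$.

*The relaxation.* For $\lambda\le1$, let the attacker jam exactly at ages $j\ge d-1$. Any $d$ consecutive slots contain such an age or a transmission at a smaller age. The average excess, net of payments, is thus at least $(1-\lambda)/d$. For $\lambda>1$, let the attacker stay idle. It follows that
$$\varrho_{\rm W}\ge Mg+N\inf_{\lambda\ge0}\big[\lambda+(1-\lambda)_+\big]=V_0+N.$$

*The game.* Let each sensor transmit in the slots divisible by $d$, and whenever it is hit. A slot in which a system is not hit costs no more than the same slot without an attacker.

Runs begin only in slots divisible by $d$, and at age at most $d-1$. Since $c\ge2^d$, the slot after the $n$-th loss costs at most $c+2^{d-1+n}\le2^nc$. Each jam in a slot divisible by $d$ therefore adds at most $c\sum_{n\ge1}(2q)^n\le4$ in expectation. This gives $V\le V_0+4N/d$.

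### C.2 Example 2

We use (17) and measure the excess in units of $q$. An A system of age $0$ has excess $u\eta-\frac34(1-u)$. An A system of positive age has excess at least $3\eta$. A B system has excess at least $\eta/2$.

*Keyed defense.* The B sensors and all sensors of positive age always transmit. In a *coin slot*, the A sensors of age $0$ either all transmit or all wait, according to a shared fair coin. A wait is followed by a *forced slot*, in which everyone transmits. All other slots are coin slots, so coin slots have frequency $2/3$.

Systems that are not hit have age $0$ in coin slots and age at most $1$ in forced slots. Apart from a term of at most $2^{j+1}$ for each hit system, the expected total excess is at most
$$N/2-\tfrac38\cdot2N=-N/4$$
in a coin slot, and at most $3N$ in a forced slot. By (18), the average is at most $(5/6+9q)N<0.9N$.

*Independent defenses.* Let $w_k$ be the fraction of A sensors that have age $0$ and are silent in slot $k$, with $w_0=0$. Let $\bar w_k$ be its mean given the public history. Independence gives $\mathbf E|w_k-\bar w_k|\le N^{-1/2}$. Put $\omega_k=w_k\wedge\frac12$.

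In slot $k$ the attacker jams $2N\omega_{k-1}$ of the sensors that have just waited, and gains at least $3$ from each. If $w_{k-1}<\frac12$, it has $N(1-2w_{k-1})$ jams left. On B systems these gain at least $\frac12$ each. On a uniformly random subset of the other A systems they gain at least $1-\bar w_k/(1-w_{k-1})$ each in expectation. The attacker takes the better option. Because $(1-2w_{k-1})/(1-w_{k-1})\le1$, its expected gain divided by $N$ is at least
$$\tfrac12+5\omega_{k-1}+\big(\tfrac12-w_{k-1}-\bar w_k\big)_+.$$
This bound also holds when $w_{k-1}\ge\frac12$.

The silent sensors contribute $-\frac32Nw_k\ge-3N\omega_k$. Moreover, $(\frac12-w_{k-1}-w_k)_+\ge\frac12-\omega_{k-1}-\omega_k$. The expected total excess is therefore at least
$$N\big(1+4\,\mathbf E[\omega_{k-1}-\omega_k]\big)-\sqrt N.$$
Averaging over $k$ gives $V_{\rm ind}\ge g+q(N-\sqrt N)$.

### C.3 Example 3

*The B systems.* In this subsection, $f$, $W$, $b$ and $\rho$ refer to type B. Consider these systems alone, with all their sensors transmitting. There are $g_{\rm B}$ and $h_{\rm B}$, with $h_{\rm B}(0)=0$, such that
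$$g_{\rm B}+h_{\rm B}(s)=\sum_if(s_i)+\max_{\sum_i\eta_i\le N}\mathcal Q(s,\eta),\qquad \mathcal Q(s,\eta)=\mathbf E[h_{\rm B}(s')\mid s,\eta],$$
and such that raising one age from $0$ to $j$ raises $h_{\rm B}$ by an amount in $[f(j),W(j)]$.

To see this, compare two initial states under the same jams and losses. The comparison gives these increment bounds for every discounted value function. The discounted value at $0$, multiplied by one minus the discount factor, is at most $M_{\rm B}W(0)$. Now let the discount factor tend to $1$ along a diagonal subsequence. The equation passes to the limit because each state has finitely many successors.

The increment bounds have three consequences.

- A jam at age $0$ adds between $0$ and $pW(1)\le b/2$ to $\mathcal Q$.
- A jam at a positive age adds at least $pf(2)\ge6q$.
- Silencing a B sensor raises the expected next value of $h_{\rm B}$ by at least $(1-2p)f(1)\ge3q$.

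We measure the excess with $(g_{\rm B},h_{\rm B})$ for type B and with (17) for type A. Thus $g=g_{\rm B}+N$.

*Spare capacity.* Let $X_k$ be the number of B systems of positive age, and let $S_k=(N-X_k)_+$. Let $n_k$ be the number of silent B sensors, and let $N-a_k$ be the number of jammed B channels.

If $n_{k-1}=a_{k-1}=0$, then $S_k$ has the law of $S^\circ=(N-X^\circ)_+$. Here $X^\circ$ is the sum of independent $\mathrm{Bin}(N,2p)$ and $\mathrm{Bin}(M_{\rm B}-N,p)$ variables, and its mean is $N$. By the central limit theorem, $m=\mathbf ES^\circ=\Theta(\sqrt N)$ and
$$\Pr(S^\circ\ge4m)\to\Pr\big(\mathcal N(0,1)\ge4/\sqrt{2\pi}\big)>0.05.$$

In general, condition on the key, on the history through the actions of slot $k-1$, and on the A outcomes of that slot. Removing a jam saves a packet with probability at most $p$, and silencing a sensor raises $X_k$ by at most one. So, under a suitable coupling with $S^\circ$,
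$$S_k\ge S^\circ-n_{k-1},\qquad \mathbf E[S_k\mid\cdot\,]\le m+p\,a_{k-1}.\tag{19}$$

*Keyed and local defenses.* The attacker takes a maximizer of $\mathcal Q$ that uses $N$ jams. At least $S_k$ of these jams are at age $0$. It moves $S_k$ such jams to a uniformly random set of A systems. Then $a_k=S_k$, and (19) gives $\limsup_k\mathbf ES_k\le2m$. The excess of type B is at least $3qn_k-bS_k/2$.

Give an A system the weight $u$ at age $0$ and the weight $3$ at a positive age. Let $D_k\in[0,3]$ be the mean weight. By (17), the expected excess of type A is at least $q\,\mathbf E[S_kD_k]$.

For a keyed and local defense, $D_k$ is determined by the variables conditioned on in (19). Hence
$$\mathbf E[S_kD_k]\ge m\,\mathbf ED_k-3\,\mathbf En_{k-1}.$$
A weight $0$ is always followed by a weight $3$, so the lower limit of the time average of $D_k$ is at least $1$. The terms in $n_k$ cancel on averaging, and
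$$V_{\rm key}\ge g+(q-b)m=g+0.99\,qm.$$

*A centralized defense.* Let $I_k$ be the indicator of $S_k\ge4m$. The A sensors of age $0$ wait exactly when $I_k=1$. In all other cases, sensors transmit.

Put $o_k=(a_k-S_k)_+$. At least $o_k$ B systems of positive age are unjammed, and $o_k\le a_k$. So the excess of type B is at most $-6qo_k$.

At most $a_k\le S_k+o_k$ of the A channels are jammed. Charge each run of losses to the jam that begins it. By (17) and (18), a jam on an A system then costs at most
$$q(1-I_k+3I_{k-1}+9q)\le5q.$$
The total charged to slot $k$ is therefore at most
$$q(1-I_k+3I_{k-1}+9q)S_k-q\,o_k.$$

Let bars denote expected averages over $T$ slots, and ignore terms of order $1/T$. By (19), $\bar S\le m+p\bar a$. With $\bar a\le\bar S+\bar o$, this gives $\bar a\le2(m+\bar o)$. We also have
$$I_kS_k\ge4mI_k,\qquad \mathbf E[I_{k-1}S_k]\le m\,\mathbf EI_{k-1}+p\,\mathbf Ea_{k-1}.$$
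The average expected excess is thus at most
$$q\big[(1+9q)m-m\bar I+5p\bar a-\bar o\big]\le qm\,(1+9q+10p-\bar I).$$
No B sensor is silent, so (19) gives $\bar I\ge0.05$ for large $N$. Hence $V\le g+0.96\,qm$. ∎

## References

[1] X. Ren, J. Wu, S. Dey, L. Shi. Attack allocation on remote state estimation in multi-systems: Structural results and asymptotic solution. *Automatica* 87 (2018), 184–194. arXiv:1609.00887.

[2] P. Whittle. Restless bandits: Activity allocation in a changing world. *J. Appl. Probab.* 25A (1988).

[3] Y. Li, L. Shi, P. Cheng, J. Chen, D. E. Quevedo. Jamming attacks on remote state estimation in cyber-physical systems: A game-theoretic approach. *IEEE Trans. Automat. Control* 60 (2015).

[4] K. Ding, Y. Li, D. E. Quevedo, S. Dey, L. Shi. A multi-channel transmission schedule for remote state estimation under DoS attacks. *Automatica* 78 (2017), 194–201.

[5] K. Ding, S. Dey, D. E. Quevedo, L. Shi. Stochastic game in remote estimation under DoS attacks. arXiv:1705.08604.

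[6] X. Zhang, M. M. Vasconcelos. Robust one-shot estimation over shared networks in the presence of denial-of-service attacks. arXiv:2302.14689.

[7] S. Kriouile, M. Assaad, A. Alloum, T. Soleymani. Optimal denial-of-service attacks against partially-observable real-time monitoring systems. arXiv:2409.16794.

[8] R. R. Weber, G. Weiss. On an index policy for restless bandits. *J. Appl. Probab.* 27 (1990).

[9] Y. Hong, Q. Xie, Y. Chen, W. Wang. Unichain and aperiodicity are sufficient for asymptotic optimality of average-reward restless bandits. arXiv:2402.05689.

[10] X. Zhang, Y. Hong, W. Wang. Projection-based Lyapunov method for fully heterogeneous weakly-coupled MDPs. arXiv:2502.06072.

[11] Y. Guan, M. Afshari, P. Tsiotras. Zero-sum games between large-population teams: Reachability-based analysis under mean-field sharing. arXiv:2303.12243.

[12] S. Sanjari, N. Saldi, S. Yüksel. Nash equilibria for exchangeable team-against-team games, their mean-field limit, and the role of common randomness. *SIAM J. Control Optim.* 62 (2024).

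[13] B. von Stengel, D. Koller. Team-maxmin equilibria. *Games Econom. Behav.* 21 (1997).

[14] E. Akyol, K. Rose, T. Başar, C. Langbort. Optimal communication strategies in networked cyber-physical systems with adversarial elements. arXiv:1701.08058.

[15] D. B. Brown, J. Zhang. Dynamic programs with shared resources and signals: Dynamic fluid policies and asymptotic optimality. *Oper. Res.* 70 (2022).

[16] D. Abreu, D. Pearce, E. Stacchetti. Toward a theory of discounted repeated games with imperfect monitoring. *Econometrica* 58 (1990).

[17] B. De Meyer. Repeated games, duality and the central limit theorem. *Math. Oper. Res.* 21 (1996).

[18] M. J. Neely. *Stochastic Network Optimization with Application to Communication and Queueing Systems.* Morgan & Claypool, 2010.
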